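# Stochastic Acceleration with Many Coupled Sequences: The Exponent 2/3 of Constant-Coefficient Momentum on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Win2 couple more than the two sequences of Nesterov's method. This work determines what such couplings can achieve on smooth strongly convex, possibly non-quadratic, objectives with unbiased gradient noise proportional to the gradient. Normalize the strong convexity to one, let $H\preceq\kappa I$ bound the curvature, and let $K_p$ be $\kappa^p$ plus the relative noise variance in the norm defined by $H^p$. The standard two-sequence bound is $\sqrt{K_0K_1}$ stochastic gradients per digit of accuracy. We give a single-loop method with constant coefficients and polylogarithmically many sequences that needs $\tilde{\mathcal O}(K_0^{1/4}K_{2/3}^{3/4})$. In the worst case over such objectives and oracles, this is optimal up to logarithms among linear methods with constant scalar coefficients that use their latest gradient, however many sequences they keep. The barrier depends on both non-quadratic curvature and constant coefficients. We exhibit a class whose quadratic members are polynomially easier for such methods, and we show that sequences updated at different rates achieve $\kappa^{o(1)}K_{1/2}$ in general. The upper bounds apply to coordinate descent and to random directional derivatives, and need no continuity of the Hessian.

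**Keywords:** Stochastic Acceleration, Multi-Sequence Momentum, Lower Bounds, Coordinate Descent

## 1. Introduction

Many training problems take the form

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ includes the weight decay and is accessed through noisy gradients. Nesterov acceleration combines a conservative step with an aggressive one. Zhou et al. (2024) derive a scheme of this kind, Win, from the proximal point method, and extend it to Win2, which couples any number of sequences. They argue that extra sequences stabilize aggressive steps. However, their complexity bounds for Win and Win2 coincide.

This leaves the question of "*how much can be gained by coupling many sequences*". For exact gradients and a given condition number, two sequences are already optimal. Any gain must therefore come from how the noise meets the curvature. On quadratics this can be studied one eigenvalue at a time. On other objectives it cannot, because motion in a flat direction can produce a large gradient in a sharp one.

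We study smooth strongly convex objectives with unbiased noise proportional to the gradient. This model covers coordinate sampling, random directional derivatives, unbiased gradient compression and minibatches under strong growth. The quantities $K_p$ are defined in Sec. 3.1.

**Contributions:** Firstly, we design a constant-coefficient method with complexity $\tilde{\mathcal O}(K_0^{1/4}K_{2/3}^{3/4})$. Up to logarithms, this never exceeds the two-sequence bound $\sqrt{K_0K_1}$, and it can be polynomially smaller. The method also tolerates additive noise.

Secondly, we prove a matching worst-case lower bound for linear methods with constant scalar coefficients that use their latest gradient. A method that is faster on two kinds of scalar quadratics suffers exponential error growth on some piecewise quadratic objective with a suitable oracle. In particular, this class attains complexity $\tilde{\mathcal O}(K_p)$ exactly when $p\ge2/3$.

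Thirdly, we pass this barrier by updating the sequences at different rates, which gives complexity $\kappa^{o(1)}K_{1/2}$. On one problem class, constant coefficients need $\Omega(\kappa^{5/8})$ steps, although $\tilde{\mathcal O}(\kappa^{1/2})$ suffice for its quadratic members and $\kappa^{1/2+o(1)}$ suffice with a schedule.

Finally, we apply the upper bounds to coordinate descent. The classical count $\sum_i\sqrt{H_{ii}}$ of partial derivatives improves to $\kappa^{o(1)}\operatorname{tr}H^{1/2}$, for sampling probabilities determined by $H$.

## 2. Related Work

Two-sequence acceleration is well understood for coordinate sampling (Lee and Sidford, 2013; Allen-Zhu et al., 2016; Nesterov and Stich, 2017), random directions (Nesterov and Spokoiny, 2017; Omiya et al., 2026), strong growth (Vaswani et al., 2019; Gupta et al., 2024) and least squares (Jain et al., 2018). In our setting, the standard argument measures the noise in the norms of $I$ and $H$, and gives $\sqrt{K_0K_1}$. Yue et al. (2023) state a bound in terms of $\operatorname{tr}H^{1/2}$ for quadratics. Their extension to convex functions assumes a Lipschitz Hessian and has an extra term $d\epsilon^{-2/7}$.

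Lucas et al. (2019) combine several momentum buffers. The closest algorithm to our first one is corner gradient descent (Yarotsky, 2025), which approximates a fractional power by buffers and analyzes the ideal method on quadratics. We borrow that construction. Our analysis uses a multiplier in the sense of Zames and Falb (1968), a tool brought to optimization by Lessard et al. (2016). The critical order $3/2$ below has an analogue in the time regularity of convex gradient flows (Savaré, 1996). Goujaud et al. (2023) separate quadratic from convex objectives for the heavy-ball method, whereas our separation allows arbitrary memory.

Our second algorithm draws on Catalyst (Lin et al., 2015), recursive regularization (Allen-Zhu, 2018) and recursive preconditioning for linear systems (Dereziński and Sidford, 2025).

## 3. Acceleration with Constant Coefficients

We give the assumptions in Sec. 3.1, the method in Sec. 3.2, its convergence in Sec. 3.3 and the lower bound in Sec. 3.4.

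### 3.1 Problem Setting

Write $\|v\|_M^2=v^\top Mv$ and $D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. We divide $F$ by its strong convexity parameter and denote its minimizer by $x_\star$.

**Assumption 1 (Curvature)** *$F$ is differentiable, and there is a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$ such that $\frac12\|x-y\|^2\le D(x,y)\le\frac12\|x-y\|_H^2$ for all $x,y$.*

A standard consequence (Nesterov, 2018, Theorem 2.1.5) is

$$D(x,y)\ge\tfrac12\|\nabla F(x)-\nabla F(y)\|_{H^{-1}}^2.\tag{2}$$

**Assumption 2 (Relative noise)** *A query at $x$ returns $g=\nabla F(x)+\xi$. Conditionally on the past, $\mathbb E\xi=0$ and*

$$\mathbb E\|\xi\|_{H^p}^2\le S_p\big(\|\nabla F(x)\|^2+\sigma^2\big),\qquad 0\le p\le1,$$

*where $S_p<\infty$ is the least valid constant. Except in Theorem 1, we take $\sigma=0$.*

Define $K_p=\kappa^p+S_p$. This is nondecreasing in $p$, and log-convex by Hölder's inequality. Hence

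$$K_{1/2}\le K_0^{1/4}K_{2/3}^{3/4}\le\sqrt{K_0K_1}\le K_1.$$

The last two quantities are the standard bounds for Nesterov acceleration and for SGD.

### 3.2 Fractional Momentum

Given $1\le P\le Q$ and a sufficiently large absolute constant $C_0$, set

$$\ell=\lceil C_0\ln(eQ)\rceil,\quad\gamma=\frac12-\frac1\ell,\quad\beta=\frac1{\ell^4P},\quad\eta=\frac{P^{1/2}}{\ell^4Q^{3/2}},\quad\theta=\frac1{\ell^6P^{1/4}Q^{3/4}}.$$

For $-16\ell^2\le j<16\ell^2$, define the weights $\omega_j=\frac{\sin\pi\gamma}{\pi}\int_{t_j}^{t_{j+1}}t^{-\gamma}dt$, where $t_j=e^{j/(4\ell)}$.

> **Algorithm 1: Fractional Momentum**
>
> **Input:** $z_0=x_0$ and buffers $m_{-1}^j=0$. For $k=0,1,\dots$:
>
> 1. Query $g_k$ at $x_k$.
> 2. Set $m_k^j=\dfrac{(1-\beta)m_{k-1}^j+\beta g_k}{1+\beta t_j}$ for every $j$, and $u_k=\sum_j\omega_jm_k^j$.
> 3. Set $z_{k+1}=(1-\theta)z_k+\theta(x_k-g_k)$.
> 4. Set $x_{k+1}=(x_k-\eta u_k+\theta z_{k+1})/(1+\theta)$.

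As in Win2, one gradient drives all the sequences. Each buffer is a moving average followed by a proximal weight decay of its own strength. Together, the buffers approximate a fractional integral of order $\gamma$.

The following intuition explains the choice of $\gamma$. When dynamics of order $1+\gamma$ run into a sharp wall, the gradient that stops them decays like $t^{-\gamma}$. The injected noise variance is proportional to its square, which is integrable near the impact only for $\gamma<1/2$. So the order cannot exceed $3/2$, and its reciprocal is the exponent $2/3$.

### 3.3 Convergence Analysis

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, with $K_0\le P\le Q$ and $K_{2/3}\le Q$. Let $\Delta=F(x_0)-F(x_\star)$. Then Algorithm 1 stores $\mathcal O(\log^2(eQ))$ vectors and satisfies, for every $T\ge0$,*

$$\mathbb EF(x_T)-F(x_\star)\le16\ell^2\sqrt P\,\Big(1-\frac1{\ell^6P^{1/4}Q^{3/4}}\Big)^T\Delta+4\ell\Big(\frac PQ\Big)^{3/4}\sigma^2.$$

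See its proof in Appendix C.1. For $\sigma=0$, the complexity is $\tilde{\mathcal O}(K_0^{1/4}K_{2/3}^{3/4})$, where $\tilde{\mathcal O}$ also hides $\log(\Delta/\epsilon)$. For $\sigma>0$, enlarging $Q$ gives $\tilde{\mathcal O}(K_0^{1/4}K_{2/3}^{3/4}+K_0\sigma^2/\epsilon)$. After normalization, the method needs only the two numbers $P$ and $Q$.

### 3.4 A Matching Lower Bound

We say that a method has *constant coefficients* if, started from $x_0=0$, its query points are

$$x_k=-\sum_{j<k}h_{k-j}\,g_j\tag{3}$$

for real numbers $h_1\ne0,h_2,h_3,\dots$. These may be tuned to the problem class. The definition places no limit on memory. It includes Algorithm 1, heavy ball, Nesterov's method, and Win- and Win2-accelerated SGD with fixed hyper-parameters and buffers initialized at zero.

**Theorem 2** *Let $\kappa\ge6$, $S\ge1$, and let $N\le S^{1/4}\sqrt\kappa/8$ be a positive integer. Suppose that a constant-coefficient method with exact gradients achieves $|x_N-1|\le1/4$ on $\frac\lambda2(x-1)^2$ for $\lambda=1$ and for every $\lambda\in[5/2,3]$. Then for every integer $n\ge0$ there are a piecewise quadratic $F$ on $\mathbb R^{2n+3}$ and a memoryless oracle with the following properties.*

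a) *Assumptions 1 and 2 hold, with $S_p\le S$ for all $p\in[0,1]$.*

b) *At some fixed step $k\in[n+1,(n+1)N]$, with probability one,*

$$\|x_k-x_\star\|\ge\frac{2^n}{16N^2}\|x_0-x_\star\|.$$

The proof, in Appendix C.2, builds a chain reaction. A fast method overshoots a wall. The resulting gradient permits enough noise to send the next block of coordinates into its own wall at twice the scale.

Let $N_\star(P,Q)$ be the least $N$ for which one constant-coefficient method guarantees $\mathbb E\|x_k-x_\star\|^2\le\|x_0-x_\star\|^2/16$ for all $k\ge N$, on all problems of any dimension with $K_0\le P$ and $K_{2/3}\le Q$.

**Corollary 3** *For $2\le P\le Q$ and $Q\ge8$,*

$$\tfrac1{16}P^{1/4}Q^{3/4}\le N_\star(P,Q)\le\mathcal O\big(P^{1/4}Q^{3/4}\log^7Q\big).$$

Theorem 1 gives complexity $\tilde{\mathcal O}(K_p)$ for every $p\ge2/3$. For $p<2/3$, take $S=\kappa^p$ in Theorem 2. Then $K_p\le2\kappa^p$, but $\Omega(\kappa^{1/2+p/4})$ steps are necessary, which is polynomially more. An analysis confined to quadratics misses this obstruction, as the next result shows.

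**Proposition 4** *Suppose that $F$ is quadratic and that Assumptions 1 and 2 hold with $S_1\le S$, where $S\ge1$. Then Nesterov's constant-coefficient method (7), with $\theta=\min\{\kappa^{-1/2},1/(8S)\}$, satisfies*

$$\mathbb E\|x_k-x_\star\|^2\le4\kappa^2(1-\theta/2)^k\|x_0-x_\star\|^2.$$

Corollary 3 and Proposition 4 are proved in Appendix C.3. On the class $S_1\le\sqrt\kappa$, constant coefficients thus solve the quadratics in $\tilde{\mathcal O}(\kappa^{1/2})$ steps but need $\Omega(\kappa^{5/8})$ in general.

## 4. Multi-Rate Coupling: A More General Acceleration

Theorem 2 exploits the fact that every gradient has the same influence, including one taken during an overshoot. We now let an aggressive sequence wait until the more conservative ones have settled.

We may assume that $\kappa$ exceeds a large absolute constant. Set

$$R=e^{\sqrt{\ln\kappa\,\ln\ln\kappa}},\quad J=\Big\lceil\frac{\ln\kappa}{\ln R}\Big\rceil,\quad m=\lceil2\log_2\kappa\rceil,\quad\alpha_j=\frac{(50m)^{j-J}}{200R^2},$$

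$$t_*=\frac{\alpha_0}\kappa,\qquad n=\Big\lceil4R\ln\frac{2R}{\alpha_0}\Big\rceil,\qquad b_t=\big\lceil64R^{10}\alpha_0^{-2}K_{1/2}\sqrt t\,\big\rceil.$$

> **Algorithm 2: Multi-Rate Coupling**
>
> **Main loop:** repeat $x\leftarrow x-\mathrm{Estimate}(x,1)$.
>
> **Settle$(c,t)$:** while $t>t_*$, set $c\leftarrow c-\frac t2\mathrm{Estimate}(c,t)$ and then $t\leftarrow t/2$. Return $c$.
>
> **Estimate$(c,t)$:** set $\tau=t/R^2$, $\lambda=t-\tau$, $\theta=1/R$ and $y_0=z_0=c$. For $k=0,\dots,n-1$:
>
> 1. Set $x_k=(y_k+\theta z_k)/(1+\theta)$.
> 2. Compute the point $\mathrm{Settle}(x_k,\tau)$, and let $\hat g_k$ be the mean of $b_t$ queries there.
> 3. Set $g_k=x_k-c+\lambda\hat g_k$.
> 4. Set $y_{k+1}=x_k-\theta^2g_k$ and $z_{k+1}=(1-\theta)z_k+\theta(x_k-g_k)$.
>
> Return $(c-z_n)/\lambda$.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold with $\sigma=0$. Each pass of the main loop multiplies $\mathbb E\|x-x_\star\|^2$ by at most $4/9$, and uses*

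$$e^{\mathcal O(\sqrt{\log\kappa\,\log\log\kappa})}\,K_{1/2}$$

*stochastic gradients. The algorithm stores $\mathcal O(\sqrt{\log\kappa})$ vectors.*

See its proof in Appendix D. Algorithm 2 is still linear, and its scalar coefficients are fixed in advance. Its advantage over the methods (3) comes entirely from their variation in time.

## 5. Applications

Consider two oracles, each costing one scalar derivative.

**Random directions.** Let $g=\langle\nabla F(x),v\rangle v$ with $v\sim\mathcal N(0,I)$. Then $\mathbb E\|g\|_M^2\le3\operatorname{tr}(M)\|\nabla F(x)\|^2$ for every $M\succeq0$.

**Random coordinates.** Let $g=\nabla_iF(x)e_i/q_i$, where $i$ is drawn with probability

$$q_i=\frac13\sum_{p\in\{0,1/2,2/3\}}\frac{(H^p)_{ii}}{\operatorname{tr}H^p}.$$

Then $\mathbb E\|g\|_M^2=\sum_iM_{ii}(\nabla_iF(x))^2/q_i$.

With $\kappa=\lambda_{\max}(H)$, both oracles have $K_p\le4\operatorname{tr}H^p$ for these three values of $p$. Table 1 lists the resulting bounds. By concavity of the square root, $\operatorname{tr}H^{1/2}\le\sum_i\sqrt{H_{ii}}$.

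**Table 1:** Partial derivatives per digit of accuracy, up to logarithms, given the sampling probabilities. In the examples, $H$ has constant diagonal and eigenvalues $(d/i)^a$.

| Method | Bound | $a=3/2$ | $a=2$ |
|---|---|---|---|
| Coordinate descent | $\operatorname{tr}H$ | $d^{3/2}$ | $d^2$ |
| Allen-Zhu et al. (2016) | $\sum_i\sqrt{H_{ii}}$ | $d^{5/4}$ | $d^{3/2}$ |
| Algorithm 1 | $d^{1/4}(\operatorname{tr}H^{2/3})^{3/4}$ | $d$ | $d^{5/4}$ |
| Algorithm 2 | $\kappa^{o(1)}\operatorname{tr}H^{1/2}$ | $d^{1+o(1)}$ | $d^{1+o(1)}$ |

## 6. Conclusion

For smooth strongly convex problems with relative noise, we determined the worst-case complexity of constant-coefficient momentum in terms of $K_0$ and $K_{2/3}$, up to logarithms. We also showed that multi-rate coupling can be polynomially faster. The lower bound uses a constructed oracle, and we do not prove it for coordinate or Gaussian sampling. Our results count oracle calls, and do not cover nonconvex losses or Adam's changing preconditioner.

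---

Appendix A fixes notation, and Appendix B states the auxiliary lemmas. Appendices C and D prove the results of Sec. 3 and Sec. 4. Appendix E proves the lemmas.## Appendix A. Notations

This notation concerns Algorithm 1. The symbol $\lesssim$ hides absolute constants independent of $C_0$. Put $a=1-\beta$ and $\rho=1/(1-\theta)$. For large $C_0$ we have $\gamma\ge1/4$, $2/\beta\le e^\ell$ and $a\rho\le1-\beta/2$. Also,

$$\theta^2=\ell^{-4}\beta\eta,\qquad\theta\le\ell^{-2}\beta,\qquad\eta^2\beta Q^3=\ell^{-12},\qquad\kappa\le Q^{3/2}.\tag{4}$$

Write $f_k=\nabla F(x_k)$, $\xi_k=g_k-f_k$ and $\delta_k=z_k-x_k$. All second moments are finite by induction. Fix $T$ and define

$$\langle\!\langle u,v\rangle\!\rangle=\mathbb E\sum_{k=0}^T\rho^k\langle u_k,v_k\rangle,\qquad[\![v]\!]_M^2=\langle\!\langle v,Mv\rangle\!\rangle,\qquad[\![v]\!]=[\![v]\!]_I.$$

Let $\zeta$ be the delay, $(\zeta v)_k=v_{k-1}$, acting on sequences extended by zero to negative times. A function analytic near the disc $|\zeta|\le\sqrt\rho$ acts by convolution with its Taylor coefficients. Its operator norm is at most its maximum modulus on the disc. To see this, truncate the input at $T$ and apply Parseval's identity.

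Set

$$s=\frac{1-a\zeta}\beta,\qquad A=s^\gamma,\qquad B=A-1,\qquad\Phi=\sum_j\frac{\omega_j}{s+t_j}.$$

Thus $u=\Phi g$. On the disc, $\operatorname{Re}s\ge1/2$ and $|s|\le2/\beta\le e^\ell$. Hence $|A|\asymp|s|^{1/2}$, and similarly $\beta^\gamma\asymp\beta^{1/2}$.

The binomial series gives

$$B=\sum_{r\ge1}\psi_r(1-\zeta^r),\qquad\psi_r=\beta^{-\gamma}a^r\frac\gamma r\prod_{j=1}^{r-1}\Big(1-\frac\gamma j\Big)\le\beta^{-\gamma}a^rr^{-1-\gamma}.\tag{5}$$

Here $\sum_r\psi_r=\beta^{-\gamma}-1$. Since $\psi_{r+1}/\psi_r=a(r-\gamma)/(r+1)$, we have $\psi_r-\rho\psi_{r+1}\ge\psi_r/(2r)$. Finally, let

$$\mathcal D=\sum_{r\ge1}\frac{\psi_r}r[\![(1-\zeta^r)f]\!]_{H^{-1}}^2,\qquad\mathcal G=[\![f]\!]^2+\frac{\rho^T\sigma^2}\theta.$$

Assumption 2 yields $[\![\xi]\!]^2\le[\![g]\!]^2\le P\mathcal G$ and $[\![\xi]\!]_{H^{2/3}}^2\le Q\mathcal G$.

## Appendix B. Auxiliary Lemmas

The first lemma collects standard estimates for Nesterov's method.

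**Lemma 6** *Let $\phi$ be differentiable and 1-strongly convex, with minimum $\phi(0)=0$. Let $0<\theta<1$, $g=\nabla\phi(x)+e$ and $z^+=(1-\theta)z+\theta(x-g)$. If $\mathbb Ee=0$, then with $\delta=z-x$,*

$$\tfrac12\mathbb E\|z^+\|^2\le\tfrac{1-\theta}2\|z\|^2-\theta\phi(x)-\theta(1-\theta)\big(\langle\nabla\phi(x),\delta\rangle+\tfrac12\|\delta\|^2\big)+\tfrac{\theta^2}2\mathbb E\|g\|^2.\tag{6}$$

*Suppose also that $\phi$ is $\theta^{-2}$-smooth and that*

$$x=\frac{y+\theta z}{1+\theta},\qquad y^+=x-\theta^2g,\qquad z^+=(1-\theta)z+\theta(x-g).\tag{7}$$

*Then $V=\phi(y)+\frac12\|z\|^2$ satisfies:*

a) *$\mathbb EV^+\le(1-\theta)V+\theta^2\mathbb E\|e\|^2$ if $\mathbb Ee=0$;*

b) *$\sqrt{V^+}\le\sqrt{(1-\theta)V}+\theta\|e\|$ for every $e$.*

**Lemma 7** *In the notation of Appendix A:*

a) *$\langle\!\langle Af,\Phi f\rangle\!\rangle\ge[\![f]\!]^2/(2\ell)$.*

b) *$[\![\Phi f]\!]\lesssim[\![f]\!]$, and $[\![\Phi\xi]\!]_M^2\lesssim\beta\ell[\![\xi]\!]_M^2$ for every $M\succeq0$.*

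c) *$|\langle\!\langle Af,(1-\zeta)\Phi f\rangle\!\rangle|\lesssim\beta^{1/2}\mathcal G+(\kappa\beta^{1/2}\mathcal D)^{1/4}\mathcal G^{3/4}$.*

**Lemma 8** *In the same notation:*

a) *$[\![Bf]\!]_{H^{-2/3}}^2\lesssim\ell^{4/3}\beta^{-2/3}\mathcal D^{2/3}\mathcal G^{1/3}$.*

b) *The partial sums $w_k=\sum_{i\le k}(Bf)_i$ satisfy $[\![w]\!]^2\lesssim\mathcal G/\beta^2$ and $\rho^T\mathbb E\|w_T\|^2\lesssim\ell\mathcal G/\beta$.*

Let $F_t(c)=\min_x\{F(x)+\|x-c\|^2/(2t)\}$ be the Moreau envelope. It is convex, and its gradient $G_t(c)$ is the unique solution $G$ of $G=\nabla F(c-tG)$. Define $\|v\|_{(t)}^2=v^\top tH(I+tH)^{-1}v$. This norm increases with $t$, and

$$\|v\|_{(t)}\le\|v\|,\qquad\|v\|_{(t)}^2\le\sqrt t\,\|v\|_{H^{1/2}}^2,\qquad\|v\|^2\le2\|v\|_{(1)}^2.\tag{8}$$

**Lemma 9** *For $0<\tau\le t$:*

a) *$G_t(c)=G_\tau(c-(t-\tau)G_t(c))$.*

b) *$\|G_t(c+v)-G_t(c)\|\le\|v\|_{(t)}/t$.*

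c) *$\|\nabla F(c)-G_t(c)\|\le\kappa t\|G_t(c)\|$.*

## Appendix C. Proofs of Main Results in Sec. 3

### C.1 Proof of Theorem 1

Translate so that $x_\star=0$ and $F(x_\star)=0$. Set $x_k=0$ for $k<0$, which agrees with $f_k=0$ there. Write $F^k=F(x_k)$ and $D_{k,r}=D(x_k,x_{k-r})$.

**Step 1: an energy inequality.** For $k,r\ge1$, convexity and the three-point identity give

$$\langle f_k,x_k-x_{k-1}\rangle\ge F^k-F^{k-1},$$

$$\langle f_k-f_{k-r},x_k-x_{k-1}\rangle=D_{k,r}-D_{k-1,r-1}+D(x_{k-1},x_k)\ge D_{k,r}-D_{k-1,r-1}.$$

Add these with weights $\rho^k$ and $\rho^k\psi_r$, for $1\le k\le T$. Since $D_{k,0}=0$ and $D_{0,r}=\Delta$, the Bregman terms sum to at least

$$\sum_{k=0}^T\rho^k\sum_{r\ge1}(\psi_r-\rho\psi_{r+1})D_{k,r}-\Delta\sum_r\psi_r.$$

By (2), the first part has expectation at least $\mathcal D/4$. Moreover, $x_k-x_{k-1}=\theta\delta_k-\eta u_{k-1}$ for $k\ge1$, and the right side vanishes at $k=0$. Using $\rho-1=\theta\rho$, we obtain

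$$\langle\!\langle Af,\theta\delta-\eta\zeta u\rangle\!\rangle\ge\rho^T\mathbb EF^T+\frac{\mathcal D}4-\beta^{-\gamma}\Delta-\theta\rho\sum_{k=0}^T\rho^k\mathbb EF^k.$$

Next multiply (6) at step $k$ by $\rho^{k+1}$ and sum:

$$\theta\langle\!\langle f,\delta\rangle\!\rangle+\theta\rho\sum_{k=0}^T\rho^k\mathbb EF^k+\frac\theta2[\![\delta]\!]^2+\frac{\rho^T}2\mathbb E\|z_{T+1}\|^2\le\Delta+\theta^2[\![g]\!]^2.$$

Define

$$\mathcal M=\rho^T\mathbb E\big[F^T+\tfrac12\|z_{T+1}\|^2\big]+\mathcal D+\theta[\![\delta]\!]^2+\frac\eta\ell\mathcal G.$$

Combine the two inequalities, write $\zeta u=\Phi f-(1-\zeta)\Phi f+\zeta\Phi\xi$, and apply Lemma 7 a). This gives

$$\frac{\mathcal M}4\le2\beta^{-1/2}\Delta+\frac{\eta\rho^T\sigma^2}{2\ell\theta}+E_1+E_2+E_3+E_4,\tag{9}$$

where

$$E_1=\theta^2[\![g]\!]^2,\qquad E_2=\eta|\langle\!\langle Af,(1-\zeta)\Phi f\rangle\!\rangle|,$$

$$E_3=\eta|\langle\!\langle Af,\zeta\Phi\xi\rangle\!\rangle|,\qquad E_4=\theta|\langle\!\langle Bf,\delta\rangle\!\rangle|.$$

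**Step 2: the error terms.** We use (4), $\mathcal D\le\mathcal M$ and $\mathcal G\le\ell\mathcal M/\eta$ throughout. First, $E_1\le\theta^2P\mathcal G\le\ell^{-7}\mathcal M$. By Lemma 7 c),

$$E_2\lesssim\big(\ell\beta^{1/2}+(\ell^3\eta\kappa\beta^{1/2})^{1/4}\big)\mathcal M\lesssim\ell^{-3/4}\mathcal M.$$

Splitting $A=1+B$ and using Lemmas 7 b) and 8 a),

$$\begin{aligned}E_3&\lesssim\eta[\![f]\!][\![\Phi\xi]\!]+\eta[\![Bf]\!]_{H^{-2/3}}[\![\Phi\xi]\!]_{H^{2/3}}\\&\lesssim\eta\sqrt{\beta\ell P}\,\mathcal G+\eta\ell^{7/6}\beta^{1/6}Q^{1/2}\mathcal D^{1/3}\mathcal G^{2/3}\\&\le\big(\ell^{-1/2}+\ell^{11/6}(\eta^2\beta Q^3)^{1/6}\big)\mathcal M\lesssim\ell^{-1/6}\mathcal M.\end{aligned}$$

For $E_4$, take $w$ from Lemma 8 b) and sum by parts:

$$\langle\!\langle Bf,\delta\rangle\!\rangle=\rho^T\mathbb E\langle w_T,\delta_T\rangle-\sum_{k<T}\rho^k\mathbb E\langle w_k,\rho\delta_{k+1}-\delta_k\rangle.$$

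The updates give

$$(1-\theta)\delta_T=z_{T+1}-x_T+\theta g_T,\qquad\rho\delta_{k+1}-\delta_k=\frac{-\theta\delta_k+\rho(\eta u_k-\theta g_k)}{1+\theta}.$$

The first identity and the bound on $E_1$ imply $\rho^T\mathbb E\|\delta_T\|^2\lesssim\mathcal M$. Since $w_k$ is determined before the $k$-th query, $\mathbb E\langle w_k,g_k\rangle=\mathbb E\langle w_k,f_k\rangle$. Also $[\![u]\!]^2\lesssim\mathcal G$ by Lemma 7 b). Therefore

$$E_4\lesssim\theta\sqrt{\frac{\ell\mathcal G\mathcal M}\beta}+\frac{\theta^2}\beta\sqrt{\mathcal G}\,[\![\delta]\!]+\frac{\theta(\eta+\theta)}\beta\mathcal G\lesssim\ell^{-1}\mathcal M.$$

**Step 3: conclusion.** For large $C_0$, the four errors total at most $\mathcal M/8$. Hence (9) gives

$$\rho^T\mathbb EF^T\le\mathcal M\le16\beta^{-1/2}\Delta+\frac{4\eta\rho^T\sigma^2}{\ell\theta}.$$

Dividing by $\rho^T$ and substituting the parameters proves the theorem. ∎

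### C.2 Proof of Theorem 2

**Step 1: a fast method overshoots.** Define the impulse response

$$I_\lambda(0)=0,\qquad I_\lambda(t)=h_t-\lambda\sum_{j<t}h_{t-j}I_\lambda(j)\quad(t\ge1).$$

This is the trajectory on $\lambda x^2/2$ when $-1$ is added to the gradient at time zero. For $t\ge1$, it is a polynomial in $\lambda$ with leading coefficient $\pm h_1^t\ne0$. So we can fix $\lambda\in[5/2,3]$ with $I_\lambda(t)\ne0$ for $1\le t\le N$.

By superposition, the $N$-th iterate on $\frac\lambda2(x-1)^2$ is $\lambda\sum_{t\le N}I_\lambda(t)$. The hypothesis thus gives $\sum_{t\le N}I_1(t)\ge3/4$ and $\sum_{t\le N}I_\lambda(t)\le1/2$.

Consider

$$\phi_0(w,u)=\tfrac14(w+u)^2+\tfrac\lambda4(w-u)^2.$$

An impulse $-1$ in the $w$-gradient produces a trajectory $(w_t^\circ,u_t^\circ)$ with $w_t^\circ+u_t^\circ=I_1(t)$ and $w_t^\circ-u_t^\circ=I_\lambda(t)$. Hence $\sum_{t\le N}u_t^\circ\ge1/8$. The running maximum of $|u_t^\circ|$ therefore rises from zero to at least $1/(8N)$ within $N$ steps. Consequently, some $\tau\in\{1,\dots,N\}$ satisfies

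$$|u_\tau^\circ|\ge b+v,\qquad\text{where }b=\max_{t<\tau}|u_t^\circ|,\quad v=\frac1{8N^2}.$$

**Step 2: the wall.** Let $\phi(w,u)=\phi_0(w,u)+\frac{\kappa-3}2(|u|-b)_+^2$. It is even, and satisfies Assumption 1 with matrix $\operatorname{diag}(3,\kappa)$. With $c=\frac{\lambda-1}{\lambda+1}\le\frac12$,

$$\partial_u\phi+c\,\partial_w\phi=\frac{2\lambda}{1+\lambda}u+(\kappa-3)(|u|-b)_+\operatorname{sign}u.$$

The two terms on the right have the same sign. So $|u|\ge b+v$ implies

$$S\|\nabla\phi(w,u)\|^2\ge\tfrac45S(\kappa-3)^2v^2\ge\tfrac15S\kappa^2v^2\ge\tfrac{64}5>12.\tag{10}$$

**Step 3: the instance.** On coordinates $x=(o,w_0,u_0,\dots,w_n,u_n)$, put

$$F(x)=\tfrac12(o-2)^2+\sum_{i=0}^n4^i\phi(2^{-i}w_i,2^{-i}u_i),\qquad H=\operatorname{diag}(1,3,\kappa,\dots,3,\kappa).$$

Then $\|x_0-x_\star\|=2$. Call block $0$ *armed* if $x=0$. Call block $i\ge1$ armed if $(w_i,u_i)=0$ and $|u_{i-1}|\ge2^{i-1}(b+v)$. For each armed block, the oracle adds $2^i$ times an independent uniform sign to the $w_i$-gradient. This rule depends only on $x$ and is unbiased.

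An armed block contributes $3\cdot4^i$ to $\|\xi\|_H^2$. For $i\ge1$, (10) shows that this is at most $S$ times the squared gradient norm of block $i-1$. For $i=0$, it is at most $S(\partial_oF)^2=4S$. Thus $\|\xi\|_H^2\le S\|\nabla F(x)\|^2$ at every $x$, which proves a).

**Step 4: the chain reaction.** A block stays at zero until it is first armed. We show by induction that block $i$ is first armed at time $i\tau$. This holds for $i=0$.

If it holds for $i$, then by (3) that block equals $\pm2^i(w_t^\circ,u_t^\circ)$ at time $i\tau+t$, for $1\le t\le\tau$. Indeed, its wall is inactive for $t<\tau$, and it cannot be armed again during this interval because $I_\lambda(t)\ne0$. So block $i+1$ is first armed at time $(i+1)\tau$.

At time $(n+1)\tau$ we therefore have $|u_n|\ge2^nv$, which proves b). ∎

### C.3 Proofs of Corollary 3 and Proposition 4

The upper bound of Corollary 3 follows from Theorem 1 and $\kappa\le Q^{3/2}$. For the lower bound, take $S=P/2$ and $\kappa=(Q/2)^{3/2}$. The class then contains the scalar quadratics and the instances of Theorem 2. If $N\le P^{1/4}Q^{3/4}/16$, that theorem with $n\ge N$ and $2^n>4N^2$ contradicts the guarantee. ∎

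For Proposition 4, translate so that $F(x)=\frac12x^\top Mx$ with $I\preceq M\preceq H$, and start from $y_0=z_0=x_0$. Multiply all sequences by $M^{1/2}$, and mark the results with primes. They follow (7) on the same $F$, with noise satisfying

$$\mathbb E\|\xi'\|^2\le S\|Mx\|^2=2SF(x').$$

Since $\sqrt F$ is a norm and $\theta^2\kappa\le1$, we have $\sqrt{F(x')}\le\sqrt{F(y')}+\|z'\|/\sqrt2$. So $F(x')\le2V'$, and Lemma 6 a) gives

$$\mathbb EV_{k+1}'\le(1-\theta+4S\theta^2)\mathbb EV_k'\le(1-\theta/2)\mathbb EV_k'.$$

Finally, $V_0'\le\kappa^2\|x_0\|^2$ and $\|x_k\|^2\le4V_k'$. ∎

## Appendix D. Proof of Main Result in Sec. 4

We have $(\mathcal O(\log\kappa))^J=R^{\mathcal O(1)}$, so $\alpha_0^{-1}=R^{\mathcal O(1)}\le\kappa$ for large $\kappa$. Hence $t_*\ge\kappa^{-2}$ and $t_*R^{2J}\ge1$. Each call to Settle performs at most $m$ halvings.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, conditionally on the past at the start of the call. Define $\|X\|_{L^2,t}$ in the same way from $\|\cdot\|_{(t)}$. We prove, by induction on $j\le J$, that

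$$\|\nabla F(\mathrm{Settle}(c,t))-G_t(c)\|_{L^2}\le\alpha_j\|G_t(c)\|\qquad\text{for }t\le\min\{1,t_*R^{2j}\}.\tag{11}$$

For $j=0$ this is Lemma 9 c). Assume it for some $j<J$, and let $t\le\min\{1,t_*R^{2j+2}\}$.

**Step 1: accuracy of Estimate.** Put $\Gamma=\|G_t(c)\|$ and $\phi(x)=\lambda F_\tau(x)+\frac12\|x-c\|^2$. This function is 1-strongly convex and $R^2$-smooth. By Lemma 9 a), its minimizer is $x_\phi=c-\lambda G_t(c)$, and $G_\tau(x_\phi)=G_t(c)$.

Decompose $\hat g_k=G_\tau(x_k)+e_k+\xi_k$, where $e_k$ is the error of Settle and $\xi_k$ is the minibatch noise. Let $(x',y',z')$ follow (7) from zero, with $g_k'=x_k'+\lambda\xi_k$. Explicitly,

$$y_{k+1}'=(1-\theta^2)x_k'-\theta^2\lambda\xi_k,\qquad z_{k+1}'=(1-\theta)z_k'-\theta\lambda\xi_k.$$

Thus $x_k',y_k',z_k'$ are convex combinations of $0,-\lambda\xi_0,\dots,-\lambda\xi_{k-1}$ with deterministic weights. The differences $(\bar x,\bar y,\bar z)=(x-x',y-y',z-z')$ follow (7) on $\phi$, with gradient error

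$$\lambda\big(e_k+G_\tau(x_k)-G_\tau(\bar x_k)\big).$$

Let $V_k=\phi(\bar y_k)-\phi(x_\phi)+\frac12\|\bar z_k-x_\phi\|^2$ and $v_k=\sqrt{2\mathbb EV_k}/\lambda$. Both $\bar x_k$ and $\bar z_k$ lie within $L^2$-distance $\lambda v_k$ of $x_\phi$. We show by induction on $k$ that

$$v_k\le2R\Gamma,\qquad\|\xi_i\|_{L^2,t}\le\alpha_0\Gamma/R^2\quad(i<k).$$

This holds for $k=0$. Assuming it for $k$, Lemma 9 b) and $\lambda/\tau\le R^2$ give

$$\|G_\tau(x_k)-G_\tau(\bar x_k)\|_{L^2}\le\alpha_0\Gamma,\qquad\|G_\tau(x_k)\|_{L^2}\le2\Gamma+R^2v_k\le4R^3\Gamma.$$

By (11), the gradient at the settled point has $L^2$-norm at most $8R^3\Gamma$. Assumption 2 and (8) now yield

$$\|\xi_k\|_{L^2,t}^2\le\frac{64R^6\Gamma^2K_{1/2}\sqrt t}{b_t}\le\frac{\alpha_0^2\Gamma^2}{R^4}.$$

Lemma 6 b), Minkowski's inequality and (11) give

$$v_{k+1}\le\Big(1-\frac1{2R}\Big)v_k+\frac{\sqrt2}R\big(\alpha_0\Gamma+\alpha_j(2\Gamma+R^2v_k)\big)\le\Big(1-\frac1{4R}\Big)v_k+\frac{5\alpha_j\Gamma}R.$$

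This closes the induction on $k$. It also gives $v_n\le2Re^{-n/(4R)}\Gamma+20\alpha_j\Gamma\le21\alpha_j\Gamma$. Since the output error is $(x_\phi-\bar z_n-z_n')/\lambda$,

$$\|\mathrm{Estimate}(c,t)-G_t(c)\|_{L^2,t}\le22\alpha_j\|G_t(c)\|.\tag{12}$$

**Step 2: accuracy of Settle.** Let $c^+$ be the point after one halving. Lemma 9 a), b) and (12) imply

$$\|G_{t/2}(c^+)-G_t(c)\|_{L^2}\le22\alpha_j\|G_t(c)\|.$$

Apply this conditionally at each halving, and use Lemma 9 c) at the end. The total relative error is at most

$$(1+22\alpha_j)^m(1+\alpha_0)-1\le50m\alpha_j=\alpha_{j+1}.$$

This proves (11).

**Step 3: contraction.** Strong convexity gives $\|x-G_1(x)-x_\star\|\le\frac12\|x-x_\star\|$, and Lemma 9 b) gives $\|G_1(x)\|\le\|x-x_\star\|$. By (8) and (12), one pass multiplies the $L^2$-distance to $x_\star$ by at most $\frac12+22\sqrt2\,\alpha_J\le\frac23$.

**Step 4: cost.** For $t>t_*$, we have $b_t\le\bar b\sqrt t$ with $\bar b=R^{\mathcal O(1)}K_{1/2}$. Suppose that Settle uses at most $c_j\sqrt t$ queries in the range (11), where $c_0=0$. In the next range, Estimate uses at most $n(\bar b+c_j/R)\sqrt t$ queries. Summing over the halvings, we may take

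$$c_{j+1}=4n\bar b+(4n/R)c_j.$$

Since $n/R=\mathcal O(\log\kappa)$, one pass costs $R^{\mathcal O(1)}K_{1/2}$ queries. The recursion has depth $\mathcal O(J)$ and stores $\mathcal O(1)$ vectors at each depth. ∎

## Appendix E. Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 6

Write $z^+=x+(1-\theta)\delta-\theta g$ and expand the square. Then (6) follows from

$$\|(1-\theta)z+\theta x\|^2=(1-\theta)\|z\|^2+\theta\|x\|^2-\theta(1-\theta)\|\delta\|^2$$

and $\langle\nabla\phi(x),x\rangle\ge\phi(x)+\frac12\|x\|^2$.

Under (7), $\theta\delta=x-y$, so $\theta\langle\nabla\phi(x),\delta\rangle\ge\phi(x)-\phi(y)$. Smoothness gives

$$\mathbb E\phi(y^+)\le\phi(x)-\theta^2\|\nabla\phi(x)\|^2+\tfrac{\theta^2}2\mathbb E\|g\|^2.$$

Adding this to (6) proves a).

For b), apply a) with $e=0$. The bound $\|\nabla\phi\|^2\le2\theta^{-2}\phi$ shows that $\sqrt\phi$ is $1/(\sqrt2\theta)$-Lipschitz. So adding $e$ changes each of $\sqrt{\phi(y^+)}$ and $\|z^+\|/\sqrt2$ by at most $\theta\|e\|/\sqrt2$. The triangle inequality in $\mathbb R^2$ finishes the proof. ∎

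### E.2 Proof of Lemma 7

We start from

$$s^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{t^{-\gamma}}{s+t}\,dt.$$

For $t\in[t_j,t_{j+1}]$ and $\operatorname{Re}s>0$,

$$\Big|\frac1{s+t_j}-\frac1{s+t}\Big|\le\frac{e^{1/(4\ell)}-1}{|s+t|}\le\frac1{2\ell(|s|+t)}.$$

These errors integrate to at most $|s|^{-\gamma}/(2\ell)$. The ranges $t<e^{-4\ell}$ and $t>e^{4\ell}$ contribute $\mathcal O(e^{-\ell})$, while $|s|^\gamma\le e^{\ell/2}$. Therefore

$$|A\Phi-1|\le1/\ell\quad\text{on the disc}.$$

In particular, $\Phi$ has no zero there, and $|\Phi|\lesssim|s|^{-1/2}$.

a) The argument of $A/\Phi=A^2/(A\Phi)$ has absolute value at most $\pi\gamma+\arcsin(1/\ell)\le\frac\pi2-\frac\pi{2\ell}$. Its modulus is at least $\frac12|\Phi|^{-2}$. Hence $\operatorname{Re}(A/\Phi)\ge|\Phi|^{-2}/(2\ell)$.

Let $v$ equal $\Phi f$ up to time $T$, and zero afterwards. Then $\Phi^{-1}v$ agrees with $f$ up to time $T$. Parseval's identity on the circle $|\zeta|=\sqrt\rho$ gives

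$$\langle\!\langle Af,\Phi f\rangle\!\rangle=\mathbb E\sum_{k\ge0}\rho^k\langle(A\Phi^{-1}v)_k,v_k\rangle\ge\frac1{2\ell}\mathbb E\sum_{k\ge0}\rho^k\|(\Phi^{-1}v)_k\|^2\ge\frac{[\![f]\!]^2}{2\ell}.$$

b) The first claim follows from $|\Phi|\lesssim1$. At $\zeta=\sqrt\rho\,e^{i\vartheta}$ with $|\vartheta|\le\pi$, we have $\beta|s|\gtrsim\beta+|\vartheta|$. The Taylor coefficients of $\Phi$ therefore satisfy

$$\sum_i\rho^i\Phi_i^2\lesssim\int_{-\pi}^\pi\frac{\beta\,d\vartheta}{\beta+|\vartheta|}\lesssim\beta\ell.$$

Orthogonality of the martingale differences $\xi_k$ gives the second claim.

c) Since $1-\zeta=\beta(s-\zeta)$, we have $|(1-\zeta)\Phi|\lesssim\beta|s|^{1/2}\le\beta|c+s/c|$ for every $c>0$. The function $c+s/c$ has no zero on the disc, so we can factor it out:

$$[\![(1-\zeta)\Phi f]\!]\lesssim\beta\big(c[\![f]\!]+[\![sf]\!]/c\big).$$

Optimize over $c$ and use $[\![Af]\!]\lesssim\beta^{-1/2}[\![f]\!]$. The inner product is then $\lesssim[\![f]\!]^{3/2}[\![\beta sf]\!]^{1/2}$. The claim follows from $\beta s=\beta+a(1-\zeta)$ and

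$$[\![(1-\zeta)f]\!]^2\le\kappa\mathcal D/\psi_1\lesssim\kappa\beta^{1/2}\mathcal D.\qquad∎$$

### E.3 Proof of Lemma 8

Comparison with $\int_0^\infty e^{-\beta t/2}t^{-c}\,dt$, for $c=2\gamma$ and $c=\gamma$, gives

$$\sum_{r\ge1}(a\rho)^rr^{-2\gamma}\lesssim\ell,\qquad\sum_{r\ge1}(a\rho)^rr^{-\gamma}\lesssim\beta^{\gamma-1}.\tag{13}$$

a) Put $\nu_r=(\psi_r/r)^{2/3}(a^r/r)^{1/3}$. By Cauchy–Schwarz,

$$[\![Bf]\!]_{H^{-2/3}}^2\le\Big(\sum_r\frac{\psi_r^2}{\nu_r}\Big)\sum_r\nu_r[\![(1-\zeta^r)f]\!]_{H^{-2/3}}^2.$$

By (5), $\psi_r^2/\nu_r\le\beta^{-2/3}a^rr^{-1+4/(3\ell)}$. So the first factor is $\lesssim\ell\beta^{-2/3}$ by (13). Hölder's inequality, applied over $r$ and the eigenvalues of $H$, bounds the second factor by

$$\mathcal D^{2/3}\Big(\sum_r\frac{a^r}r[\![(1-\zeta^r)f]\!]^2\Big)^{1/3}\lesssim\mathcal D^{2/3}(\ell\mathcal G)^{1/3}.$$

Here we used $[\![(1-\zeta^r)f]\!]^2\le4\rho^r\mathcal G$ and (13).

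b) By (5), $w=\Psi f$, where

$$\Psi_i=\sum_{r>i}\psi_r\lesssim\beta^{-\gamma}a^i(i+1)^{-\gamma}.$$

Then (13) gives $\sum_i\rho^{i/2}\Psi_i\lesssim1/\beta$ and $\sum_i\rho^i\Psi_i^2\lesssim\ell/\beta$. The first sum bounds the operator norm of $\Psi$. The second bounds $w_T$ by Cauchy–Schwarz. ∎

### E.4 Proof of Lemma 9

Parts a) and c) follow from $G_t(c)=\nabla F(c-tG_t(c))$, using uniqueness and $\kappa$-smoothness respectively.

For b), put $e=G_t(c+v)-G_t(c)$ and $M=tI+H^{-1}$. Adding (2) in both orders at the two proximal points gives $\langle e,v-te\rangle\ge\|e\|_{H^{-1}}^2$. Thus $\|e\|_M^2\le\langle e,v\rangle\le\|e\|_M\|v\|_{M^{-1}}$, and

$$t\|e\|^2\le\|e\|_M^2\le\|v\|_{M^{-1}}^2=\|v\|_{(t)}^2/t.\qquad∎$$
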